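# EXCEPTIONAL SCALES OF γ-ACTIVE CONSTRAINTS IN CONVEX SEMI-INFINITE PROGRAMMING

Claude

*Autonomous unpublished manuscript*

*The γ-active constraints of a convex system in $\mathbb R^n$, $n\ge2$, at a boundary point of its feasible set can be defined through subdifferentials or through conjugates. We ask for how many radii γ the two definitions disagree. Under the Slater condition, the directions they produce agree within ε outside a number of dyadic ranges of γ that is bounded in terms of $n$ and ε alone. For small ε, the worst case has exact order $\varepsilon^{-n/2}\log(1/\varepsilon)$ for a fixed finite number of constraints and $\varepsilon^{1-n}\log(1/\varepsilon)$ for arbitrary systems. For $n\le3$ we also find the exact dependence on the number of constraints. When the feasible set contains a ball and γ is at most half its radius, we obtain the corresponding sharp bound for the generated cones, with a single exceptional set for all representations that satisfy the Slater condition.*

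**Keywords** Active constraints; Brøndsted–Rockafellar theorem; Convex optimization; Semi-infinite programming.

**Mathematics Subject Classification** 90C34; 90C25; 52A27.

## 1. INTRODUCTION

A convex semi-infinite program has the form

$$\operatorname{Inf}\ h(x)\quad\text{s.t.}\quad \sigma:=\{f_t(x)\le0,\ t\in T\},\tag{1}$$

with convex functions $h,f_t:\mathbb R^n\to\mathbb R$ and an arbitrary index set $T$. We assume $n\ge2$ and write $F$ for the feasible set. The Slater condition means that all the $f_t$ are negative at some common point.

When $T$ is infinite, a boundary point of $F$ may have no active constraint. For linear systems, Goberna, López, and Todorov [7, 8] therefore considered the constraints that become active within distance γ of the point. Martínez-Legaz, Todorov, and Zetina [10] gave two convex versions of this notion. Below, $B_n$ is the open Euclidean unit ball and $f_t^*$ is the conjugate of $f_t$.

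**Definition 1** ([10]). For $\bar x\in\mathbb R^n$ and $\gamma>0$, let

$$W_\partial(\bar x,\gamma):=\{u\mid u\in\partial f_t(y)\text{ and }f_t(y)=0\text{ for some }t\in T,\ y\in\bar x+\gamma B_n\},$$

$$W_L(\bar x,\gamma):=\{u\mid u'y=f_t^*(u)\text{ for some }t\in T,\ y\in\bar x+\gamma B_n\}.$$

The cones generated by these sets enter the necessary optimality conditions of [10]. It is shown there that $W_\partial\subseteq W_L$, and that even the closed cones can differ [10, Example 26]. The next example shows that a disagreement of a given size can occur at any scale.

**Example 2.** Let $b>0$ and $0<\delta<1$, and consider the constraint $\max\{x_2,\ x_2+\delta x_1-b\}\le0$ in $\mathbb R^2$. For $b<\gamma\le b/\delta$ we have

$$W_\partial(0,\gamma)=\{(0,1)\},\qquad W_L(0,\gamma)=[0,\delta]\times\{1\}.$$

Thus no radius is small enough for all systems. On the other hand, this particular disagreement lasts for only about $\log_2(1/\delta)$ doublings of γ. We ask at how many scales a single system can make the two definitions disagree.

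**Definition 3.** For $A,B\subseteq\mathbb R^n$, put $\mathbb R_+A:=\{0\}\cup\{\lambda a\mid\lambda>0,\ a\in A\}$ and

$$e(A,B):=\sup\{d(u,\mathbb R_+B)\mid u\in\mathbb R_+A,\ \|u\|\le1\}.$$

The *gap* and the *conic gap* of σ at $\bar x\in\operatorname{bd}F$ are

$$\Delta(\gamma):=e\big(W_L(\bar x,\gamma),W_\partial(\bar x,\gamma)\big),\qquad \Gamma(\gamma):=e\big(\operatorname{cone}W_L(\bar x,\gamma),\operatorname{cone}W_\partial(\bar x,\gamma)\big).$$

For $E\subseteq\,]0,\infty[$, let $\nu(E)$ be the number of intervals $[2^k,2^{k+1}[$, $k\in\mathbb Z$, that meet $E$. For $m\in\mathbb N\cup\{\infty\}$, let $S_n(m,\varepsilon)$ be the supremum of $\nu\{\gamma\mid\Delta(\gamma)>\varepsilon\}$ over all systems with at most $m$ constraints that satisfy the Slater condition, and over all $\bar x\in\operatorname{bd}F$. The value $m=\infty$ places no restriction on $T$.

We prove that, for $0<\varepsilon\le1/20$ and up to factors depending only on $n$,

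$$S_n(1,\varepsilon)\asymp\varepsilon^{-n/2}\log\frac1\varepsilon,\qquad S_n(\infty,\varepsilon)\asymp\varepsilon^{1-n}\log\frac1\varepsilon.$$

The two orders first differ in dimension three, where we determine the whole transition:

$$S_3(m,\varepsilon)\asymp\min\{\sqrt m\,\varepsilon^{-3/2},\varepsilon^{-2}\}\log\frac1\varepsilon.$$

For $n\ge4$ we obtain the exact order in ε for each fixed $m$, but our bounds on the growth in $m$ do not match. No compactness, smoothness, or uniform Lipschitz assumption is made.

For the cones, suppose also that $F$ contains a ball of radius ρ whose center is within $\kappa\rho$ of $\bar x$, where $\kappa\ge2$. For $n\ge3$, the worst-case number of exceptional scales below $\rho/2$ then has exact order

$$\varepsilon^{-n/2}\log(1/\varepsilon)+\varepsilon^{-(n-1)/2}\log\kappa.$$

At the remaining scales below $\rho/2$, the cone of γ-active constraints is the same within ε for both definitions and for all representations of $F$ that satisfy the Slater condition.

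Nearly active constraints remain a standard tool in optimality conditions (see [4] for recent results), but we know of no earlier study of this question. The closest classical result is the Brøndsted–Rockafellar theorem [2]. It approximates the directions of $W_L(\bar x,\gamma)$ within ε by those of $W_\partial(\bar x,\gamma/\varepsilon)$, and Example 2 shows that an enlargement of this order is needed at a prescribed scale. Our results count the scales at which it cannot simply be omitted.

The principle that monotonicity leaves only boundedly many bad scales comes from quantitative differentiation; see Cheeger and Naber [5]. In particular, Li and Naber [9, Lemma 2.2] bound the number of scales at which an Alexandrov space is far from a cone by a constant $N(n,\varepsilon)$, whose order is not determined there. The finiteness of $S_n$ is in the same spirit, and most of our work goes into its order. The ideas borrowed from convex geometry are credited where they are used.

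Section 2 collects preliminary facts. Section 3 studies an extremal problem for convex hulls. Sections 4 and 5 apply it to the gap and to the conic gap, respectively.

## 2. PRELIMINARIES

We write $\bar B_n$ for the closed unit ball, $e_i$ for the coordinate vectors, and $\operatorname{cone}A$ for the convex cone generated by $A\cup\{0\}$. The support function of a closed convex set $C$ is $s_C$, and its normal cone at $y$ is $N_C(y)$. Logarithms have base 2. The constants implicit in $\lesssim$, $\gtrsim$, and $\asymp$ depend only on the dimension. Throughout, $0<\varepsilon\le1/20$ and $C_t:=\{x\mid f_t(x)\le0\}$.

The following statements are [10, Proposition 25], [10, Corollary 21], and a case of [12, Corollary 23.7.1].

**Proposition 4.** *Let $\bar x\in\operatorname{bd}F$ and $\gamma>0$.*

(i) *$W_\partial(\bar x,\gamma)\subseteq W_L(\bar x,\gamma)$.*

(ii) *Under the Slater condition, $N_F(\bar x)\subseteq\operatorname{cl}\operatorname{cone}W_\partial(\bar x,\gamma)$.*

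(iii) *Under the Slater condition, $N_{C_t}(y)=\mathbb R_+\partial f_t(y)$ whenever $f_t(y)=0$.*

From now on we translate $\bar x$ to the origin and write $W_\partial(\gamma)$ and $W_L(\gamma)$. Then $0\le s_F\le s_{C_t}\le f_t^*$. Hence, for $u\ne0$,

$$u\in W_L(\gamma)\iff f_t^*(u)<\gamma\|u\|\ \text{ for some }t\in T.\tag{2}$$

For a closed convex set $C\ni0$, put

$$\mathcal N_C(\gamma):=\bigcup_{y\in C\cap\gamma B_n}N_C(y).$$

Under the Slater condition, Proposition 4(iii) gives

$$\mathcal N_{C_t}(\gamma)\subseteq\mathbb R_+W_\partial(\gamma)\quad\text{for all }t\in T.\tag{3}$$

We need the Brøndsted–Rockafellar theorem in the following local form.

**Lemma 5.** *Let $C\ni0$ be closed and convex, $u\in\mathbb R^n$, and $\gamma>0$. Then*

$$d(u,\mathcal N_C(\gamma))\le s_{C\cap\gamma\bar B_n}(u)/\gamma\le s_C(u)/\gamma.$$

*Proof.* Take $\eta>s_{C\cap\gamma\bar B_n}(u)/\gamma$, and let $y$ maximize $u'x-\eta\|x\|$ over $C\cap\gamma\bar B_n$. This function vanishes at $0$ and is negative at the points of $C$ of norm γ. So $\|y\|<\gamma$, and the optimality condition gives $u\in N_C(y)+\eta\bar B_n$. □

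A sequence of positive numbers is *Λ-lacunary* if $\gamma_{j+1}\ge\Lambda\gamma_j$ for all $j$.

**Lemma 6.** *Let $\Lambda\ge2$. If every Λ-lacunary sequence in $E$ has at most $N$ terms, then $\nu(E)\le4N\log\Lambda$.*

*Proof.* For a longest such sequence, the intervals $]\gamma_j/\Lambda,\Lambda\gamma_j[$ cover $E$. Each of them meets at most $2\log\Lambda+2$ dyadic intervals. □

We also use two classical facts on convex bodies [13]. Surface area is monotone under inclusion. By John's theorem, a convex body in $\mathbb R^k$ contains an ellipsoid whose dilation by the factor $k$ about its center contains the body.

If $0\in\operatorname{int}D$ and $D^\circ$ is the polar of the convex body $D\subseteq\mathbb R^k$, it follows that

$$\operatorname{vol}D\cdot\operatorname{vol}D^\circ\gtrsim1.\tag{4}$$

Indeed, the product is invariant under invertible linear maps, and when the ellipsoid is a unit ball we have $D\subseteq2k\bar B_k$.

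Finally, projecting $(p-q,0)$ onto the line through $(q,1)$ gives

$$d\big((p,1),\mathbb R(q,1)\big)\ge\frac{\|p-q\|}{\|(q,1)\|}.\tag{5}$$

## 3. PROTRUDING SEQUENCES

In this section $d\ge1$, $0<\delta\le1$, and $m\in\mathbb N\cup\{\infty\}$.

**Definition 7.** A sequence $p_1,\dots,p_N$ in $\mathbb R^d$ is *$(m,\delta)$-protruding* if it has labels $t_1,\dots,t_N$, taking at most $m$ values, such that the hulls $K_{t,j}:=\operatorname{conv}\{p_i\mid i\le j,\ t_i=t\}$ satisfy

$$d(p_j,K_{t,j-1})\ge\delta\quad\text{for every }j\text{ and every label }t.$$

Here $d(p,\emptyset)=\infty$. We denote by $P_d(m,\delta)$ the greatest length of such a sequence in $\bar B_d$.

Each point must avoid the earlier hulls of all the labels, but hulls with different labels may overlap. Subsequences of protruding sequences are protruding.

### 3.1. Basic Estimates

**Lemma 8.** *The following statements hold:*

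(i) *For $A\ge1$, an $(m,\delta/A)$-protruding sequence in a ball of radius $A$ has at most $c\,P_d(m,\delta)$ terms, where $c$ depends only on $d$ and $A$.*

(ii) *$P_d(m,\delta)\lesssim\delta^{-d}$.*

(iii) *$P_d(1,\delta)\lesssim\delta^{-(d+1)/2}$.*

*Proof.* (i) Cover the ball by balls of radius $1/A$ and dilate each of them by $A$.

(ii) The terms are at mutual distance at least δ.

(iii) We pass to outer parallel bodies, as Dudley [6] and Bronshtein and Ivanov [3] did for polytope approximation. Let $K_j:=\operatorname{conv}\{p_1,\dots,p_j\}$. The ball $p_j+\bar B_d$ has an open cap of height δ that misses $K_{j-1}+\bar B_d$. So $\operatorname{vol}(K_j+\bar B_d)$ increases by $\gtrsim\delta^{(d+1)/2}$ at each step, and it never exceeds $\operatorname{vol}(2\bar B_d)$. □

**Proposition 9.** *$P_d(m,\delta)\gtrsim\min\{\sqrt m\,\delta^{-(d+1)/2},\ \delta^{-d}\}$.*

*Proof.* For $d=1$, take an increasing arithmetic progression with step δ. For $d\ge2$, put

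$$q:=\lfloor\min\{m^{1/(d-1)},1/\delta\}\rfloor,\qquad w:=1/q\in[\delta,1].$$

List the points

$$\big(\xi,\ k\delta-\|\xi\|^2/w\big),\qquad\xi\in\sqrt{\delta w}\,\mathbb Z^{d-1}\cap w\bar B_{d-1},\quad k=1,\dots,\lfloor1/\delta\rfloor,$$

in order of nondecreasing $k$. Consider the scalar product with $(2\xi/w,1)$, a vector of norm less than 3. Its value at the point indexed by $(\xi,k)$ exceeds its value at an earlier point, indexed by $(\zeta,l)$, by

$$(k-l)\delta+\|\xi-\zeta\|^2/w\ge\delta.$$

Hence the list is $(1,\delta/3)$-protruding.

Now concatenate the translates of this list by the vectors $(3wz,0)$, $z\in\{1,\dots,q\}^{d-1}$, giving each translate its own label. They lie in parallel cylinders at mutual distance at least $w\ge\delta$. The result is an $(m,\delta/3)$-protruding sequence in a ball whose radius depends only on $d$. Its length is

$$\gtrsim q^{d-1}\delta^{-1}(w/\delta)^{(d-1)/2}=q^{(d-1)/2}\delta^{-(d+1)/2}.$$

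Lemma 8(i) completes the proof. □

### 3.2. Dependence on the Number of Labels

Treating the labels separately gives a bound linear in $m$. To improve it, we show that a hull can grow by a sharp corner only a limited number of times. At the other steps it contains a ball close to the new point, and this ball obstructs all the labels.

For a nonempty compact convex set $K$ and $\lambda\ge0$, put

$$K[\lambda]:=K+\lambda\bar B_d,\qquad K[-\lambda]:=\{z\mid z+\lambda\bar B_d\subseteq K\},\qquad\omega(K):=\int_{\|v\|=1}s_K(v)\,dv.$$

The next lemma is a variant of the estimates for caps and dual caps of Arya, da Fonseca, and Mount [1].

**Lemma 10.** *Let $d\ge2$, and let $G\subseteq H$ be nonempty compact convex sets. If some point of $H$ is at distance at least $\delta/2$ from $G$, then*

$$\big(\operatorname{vol}H[\delta]-\operatorname{vol}G[\delta]\big)\big(\omega(H)-\omega(G)\big)\gtrsim\delta^{d+1}.$$

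*Proof.* Choose coordinates in which the projection of that point onto $G$ is $-\delta e_d$, with the point itself lying above it in the direction $e_d$. Then

$$-\delta e_d+\delta\bar B_d\subseteq G[\delta]\subseteq\{x_d\le0\},\qquad p:=\tfrac\delta2e_d\in H[\delta].$$

Let $D\times\{0\}$ be the section of $\operatorname{conv}(G[\delta]\cup\{p\})$ by $\{x_d=0\}$. Then $D\supseteq(\delta/3)\bar B_{d-1}$. The pyramid with base $D\times\{0\}$ and apex $p$ shows that the first factor is at least $\delta\operatorname{vol}D/(2d)$.

Every point of $G[\delta]$ has the form $p+\lambda((x,0)-p)$ with $x\in D$ and $\lambda\ge1$. Therefore, for $\xi\in(\delta/4)D^\circ$ and $v=(\xi,1)$,

$$s_H(v)-s_G(v)=s_{H[\delta]}(v)-s_{G[\delta]}(v)\ge\delta/4.$$

These ξ satisfy $\|\xi\|\le3/4$, so the vectors $v/\|v\|$ fill a set of spherical measure $\gtrsim\delta^{d-1}\operatorname{vol}D^\circ$. The second factor is thus $\gtrsim\delta^d\operatorname{vol}D^\circ$, and (4) applies. □

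**Proposition 11.** *For finite $m$, $P_d(m,\delta)\lesssim m^{(d-1)/d}\delta^{-(d+1)/2}$.*

*Proof.* If $d=1$ or $m>\delta^{-d/2}$, this follows from Lemma 8(ii). Otherwise put $r:=m^{-2/d}\in[\delta,1]$, and consider an $(m,\delta)$-protruding sequence in $\bar B_d$. At most $m\le m^{(d-1)/d}\delta^{-1/2}$ indices are the first to carry their label. For every other index $j$, put

$$K:=K_{t_j,j-1},\quad H:=K_{t_j,j},\quad U:=H[-r]+r\bar B_d,\quad G:=\operatorname{conv}(K\cup U).$$

The set $U$, possibly empty, is the union of the closed balls of radius $r$ contained in $H$. Hence $K\subseteq G\subseteq H$ and $G[-r]=H[-r]$. We count two kinds of indices.

*Case 1: $d(p_j,G)\ge\delta/2$.* For a nonempty compact convex set $Q\subseteq\bar B_d$, the coarea formula gives

$$\Psi(Q):=\operatorname{vol}Q[\delta]-\operatorname{vol}Q[-r]=\int_{-r}^{\delta}\operatorname{area}(\operatorname{bd}Q[\lambda])\,d\lambda.$$

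So Ψ is monotone under inclusion, and $0\le\Psi\lesssim r$. We have

$$\Psi(H)-\Psi(K)\ge\Psi(H)-\Psi(G)=\operatorname{vol}H[\delta]-\operatorname{vol}G[\delta].$$

Since ω is also monotone, Lemma 10 yields

$$\big(\Psi(H)-\Psi(K)\big)^{1/2}\big(\omega(H)-\omega(K)\big)^{1/2}\gtrsim\delta^{(d+1)/2}.$$

For a fixed label, the increments of Ψ have sum $\lesssim r$ and those of ω have sum $\lesssim1$. By the Cauchy–Schwarz inequality, each label has $\lesssim\sqrt r\,\delta^{-(d+1)/2}$ indices of this kind. Their total number is

$$\lesssim m\sqrt r\,\delta^{-(d+1)/2}=m^{(d-1)/d}\delta^{-(d+1)/2}.$$

*Case 2: $d(p_j,G)<\delta/2$.* Then $U\neq\emptyset$, and there is a point $x=\lambda a+(1-\lambda)b$ with $a\in U$, $b\in K$, $\lambda\in[0,1]$, and $\|p_j-x\|<\delta/2$. Take a unit vector $w$ such that $w'(p_j-y)\ge\delta$ for all $y\in K$. Then $w'(p_j-y)\ge0$ for all $y\in H$, so

$$(1-\lambda)\delta\le w'(p_j-x)<\delta/2.$$

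Thus $\lambda>1/2$. The point $x$ lies in a closed ball of radius $\lambda r$ contained in $H$, and hence in one of radius $r/2$. Let $z_j$ be the center of the latter. Since $p_j\notin\operatorname{int}H$ and later points are at distance at least δ from $H$,

$$\frac r2\le\|p_j-z_j\|\le\frac{r+\delta}2,\qquad\|p_k-z_j\|\ge\frac r2+\delta\quad(k>j).$$

Partition $\bar B_d$ into $\lesssim r^{-d}$ cells of diameter at most $r/4$, and keep only the indices whose centers $z_j$ lie in one given cell. Move a point of this cell to the origin and dilate by $2/r$. With $\eta:=\delta/r\le1$, we now have

$$\|z_j\|\le\tfrac12,\qquad1\le\|p_j-z_j\|\le1+\eta,\qquad\|p_k-z_j\|\ge1+2\eta\quad(k>j).$$

In particular, $1/2\le\|p_j\|\le5/2$.

Inversion turns the exteriors of the balls into convex sets. Put $q_j:=p_j/\|p_j\|^2\in2\bar B_d$ and

$$g_j(q):=\big((1+2\eta)^2-\|z_j\|^2\big)\|q\|^2+2z_j'q-1.$$

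The function $g_j$ is convex and 37-Lipschitz on $2\bar B_d$, and

$$g_j(q_k)=\frac{(1+2\eta)^2-\|p_k-z_j\|^2}{\|p_k\|^2}.$$

Therefore $g_j(q_j)\ge\eta/4$, while $g_j\le0$ on $\operatorname{conv}\{q_k\mid k>j\}$. Read backwards, the sequence $(q_j)$ is $(1,\eta/148)$-protruding, so by Lemma 8 it has $\lesssim\eta^{-(d+1)/2}$ terms. Summing over the cells, the number of indices in Case 2 is

$$\lesssim r^{-d}(r/\delta)^{(d+1)/2}=m^{(d-1)/d}\delta^{-(d+1)/2}.\qquad\square$$

## 4. EXCEPTIONAL SCALES OF THE γ-ACTIVE CONSTRAINTS

### 4.1. From Systems to Sequences and Back

We first show that widely separated exceptional scales produce a protruding sequence.

**Proposition 12.** *$S_n(m,\varepsilon)\lesssim P_{n-1}(m,\varepsilon)\log(1/\varepsilon)$.*

*Proof.* Let σ be as in the definition of $S_n(m,\varepsilon)$. Put $\Lambda:=2\sqrt n/\varepsilon$, and let $\gamma_1,\dots,\gamma_N$ be Λ-lacunary with $\Delta(\gamma_j)>\varepsilon$. By (2) and positive homogeneity, there are $t_j\in T$ and vectors $u_j$ such that

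$$\|u_j\|_\infty=1,\qquad s_{C_{t_j}}(u_j)\le\sqrt n\,\gamma_j,\qquad d(u_j,\mathbb R_+W_\partial(\gamma_j))>\varepsilon.$$

Let $t\in T$ and $w\in\operatorname{conv}\{u_i\mid i<j,\ t_i=t\}$. By convexity, $s_{C_t}(w)\le\sqrt n\,\gamma_{j-1}$. Lemma 5 and (3) give

$$d(w,\mathbb R_+W_\partial(\gamma_j))\le\sqrt n\,\gamma_{j-1}/\gamma_j\le\varepsilon/2.$$

Hence $\|u_j-w\|>\varepsilon/2$, and $(u_j)$ is $(m,\varepsilon/2)$-protruding. Its terms lie on the $2n$ facets of $[-1,1]^n$. Applying Lemma 8(i) in each facet, we obtain $N\lesssim P_{n-1}(m,\varepsilon)$. Now use Lemma 6. □

Conversely, every term of a protruding sequence can be made to behave as in Example 2.

**Proposition 13.** *For each $m$ there is a system of at most $m$ polyhedral constraints such that the Slater condition holds, $0\in\operatorname{bd}F$, and $-2\rho e_n+\rho\bar B_n\subseteq F$ for all $\rho>0$, and such that $\Delta>\varepsilon$ on a bounded set $E$ with*

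$$\nu(E)\gtrsim P_{n-1}(m,\varepsilon)\log(1/\varepsilon).$$

*If $m=1$, then also $\Gamma>\varepsilon$ on $E$.*

*Proof.* Put $\delta:=6\varepsilon$, and take a longest $(m,\delta)$-protruding sequence $p_1,\dots,p_N$ in $\bar B_{n-1}$. Then $N\ge2$, and $N\gtrsim P_{n-1}(m,\varepsilon)$ by Lemma 8(i).

We choose points $q_j$ with $\|p_j-q_j\|=\delta/2$ recursively. Each hull $\operatorname{conv}\{p_i,q_i\mid i<j,\ t_i=t\}$ lies in $K_{t,j-1}+(\delta/2)\bar B_{n-1}$, so it is at distance at least $\delta/2$ from $p_j$. Take a unit vector $w$ such that $w'(p_j-q)\ge\delta/2$ for all $q$ in the hull with label $t_j$, and put $q_j:=p_j-(\delta/2)w$. Then the sets

$$Q_{t,j}:=\operatorname{conv}\big(\{p_i\mid i<j,\ t_i=t\}\cup\{q_i\mid i\le j,\ t_i=t\}\big)$$

satisfy $d(p_j,Q_{t,j})\ge\delta/2$ for all $t$ and $j$.

Let $b_1:=0$ and $b_j:=(4/\delta)^j$ for $j\ge2$. For each label $t$ that occurs, define

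$$f_t(x):=\max_{j:\,t_j=t}\ \max\{(q_j,1)'x-b_j,\ (p_j,1)'x-2b_j\}.$$

All the gradients have last coordinate 1 and norm less than 2. Hence $-e_n$ is a Slater point and $F$ contains the stated balls. Since $b_1=0$, we have $0\in\operatorname{bd}F$.

Fix $2\le j\le N$ and $\gamma\in\,]2b_j,2b_j/\delta]$. Since $f_{t_j}^*(p_j,1)\le2b_j$, it follows from (2) that $(p_j,1)\in W_L(\gamma)$.

Now let $f_t(y)=0$ with $\|y\|<\gamma$. The affine pieces with index $i>j$ are negative at $y$, because $2\gamma\le b_{j+1}$. If $t=t_j$ and the piece with gradient $(p_j,1)$ vanished at $y$, we would have

$$(p_j,1)'y=2b_j,\qquad(q_j,1)'y\le b_j.$$

Subtracting gives $\|y\|\ge2b_j/\delta\ge\gamma$, a contradiction. The subdifferential of $f_t$ at $y$ is the convex hull of the gradients of its vanishing pieces, so

$$W_\partial(\gamma)\subseteq\bigcup_tQ_{t,j}\times\{1\}.\tag{6}$$

By (5) and $\|(p_j,1)\|\le\sqrt2$, we get $\Delta(\gamma)\ge\delta/(4\sqrt2)>\varepsilon$. When $m=1$, the right side of (6) is convex, so the same bound holds for $\Gamma(\gamma)$.

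The $N-1$ intervals $]2b_j,2b_j/\delta]$ are disjoint. Their union $E$ satisfies $\nu(E)\ge(N-1)\log(1/\delta)\gtrsim N\log(1/\varepsilon)$. □

### 4.2. The Number of Exceptional Scales

**Theorem 14.** *Let $n\ge2$, $0<\varepsilon\le1/20$, and $m\in\mathbb N\cup\{\infty\}$. Then*

$$S_n(m,\varepsilon)\asymp P_{n-1}(m,\varepsilon)\log(1/\varepsilon).$$

*For finite $m$,*

$$\min\{m^{1/2}\varepsilon^{-n/2},\varepsilon^{1-n}\}\ \lesssim\ \frac{S_n(m,\varepsilon)}{\log(1/\varepsilon)}\ \lesssim\ \min\{m^{\frac{n-2}{n-1}}\varepsilon^{-n/2},\varepsilon^{1-n}\}.\tag{7}$$

*In particular:*

(i) *For fixed finite $m$, $S_n(m,\varepsilon)$ has exact order $\varepsilon^{-n/2}\log(1/\varepsilon)$.*

(ii) *For $m\ge\varepsilon^{2-n}$, including $m=\infty$, $S_n(m,\varepsilon)\asymp\varepsilon^{1-n}\log(1/\varepsilon)$.*

(iii) *For $n\le3$, the two bounds in (7) agree for all $m$ and ε.*

*Proof.* The first assertion combines Propositions 12 and 13. The rest follows from Lemma 8(ii) and Propositions 9 and 11 with $d=n-1$. □

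For $n\ge4$ we do not know the exact growth in $m$ between the regimes (i) and (ii). The next example, which is [10, Example 22] with additional variables, shows that the Slater condition cannot be omitted.

**Example 15.** For the system $\{x_1^2\le0\}$ we have $W_\partial(\gamma)=\{0\}$, whereas $\lambda e_1\in W_L(\gamma)$ for $0<\lambda<4\gamma$. Hence $\Delta(\gamma)=1$ for every $\gamma>0$.

## 5. EXCEPTIONAL SCALES OF THE γ-ACTIVE CONES

A small gap need not give a small conic gap, because nearly opposite vectors can cancel. We control this effect by assuming that, for some $\hat x\in\mathbb R^n$, $\rho>0$, and $\kappa\ge2$,

$$\hat x+\rho\bar B_n\subseteq F,\qquad\|\hat x-\bar x\|\le\kappa\rho.\tag{8}$$

### 5.1. γ-Active Cones and the Feasible Set

Recall that $\bar x=0\in\operatorname{bd}F$. The following two cones depend on $F$ but not on its representation:

$$I(\gamma):=\operatorname{cone}\mathcal N_F(\gamma),\qquad O(\gamma):=\operatorname{cl}\operatorname{cone}\{u\mid s_F(u)<\gamma\|u\|\}.$$

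**Lemma 16.** *The following statements hold:*

(i) *Under the Slater condition,*

$$I(\gamma)\subseteq\operatorname{cl}\operatorname{cone}W_\partial(\gamma)\subseteq\operatorname{cl}\operatorname{cone}W_L(\gamma)\subseteq O(\gamma).$$

(ii) *If $z+r\bar B_n\subseteq F$ and $r\ge2\gamma$, then $s_F(u)\le2\gamma\|z\|\|u\|/r$ for all $u\in O(\gamma)$.*

*Proof.* (i) For the first inclusion, apply Proposition 4(ii) at each $y\in\operatorname{bd}F\cap\gamma B_n$ with radius $\gamma-\|y\|$. The others follow from Proposition 4(i), (2), and $s_F\le f_t^*$.

(ii) If $s_F(v)<\gamma\|v\|$, then $v'z+r\|v\|\le s_F(v)<r\|v\|/2$. Hence $\|v\|\le-2v'z/r$, and so $s_F(v)\le-2\gamma v'z/r$. This last inequality defines a closed convex cone, so it holds throughout $O(\gamma)$. □

**Theorem 17.** *Let $F\subseteq\mathbb R^n$ be closed and convex, let $\bar x\in\operatorname{bd}F$ satisfy (8), and let $0<\varepsilon\le1/20$. There is a set $E\subseteq\,]0,\rho/2]$ with*

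$$\nu(E)\lesssim\varepsilon^{-n/2}\log(1/\varepsilon)+\varepsilon^{-(n-1)/2}\log\kappa\tag{9}$$

*that has the following property. Let $\gamma\in\,]0,\rho/2]\setminus E$. Let each of $Z_1,Z_2$ be $\operatorname{cl}\operatorname{cone}W_\partial(\bar x,\gamma)$ or $\operatorname{cl}\operatorname{cone}W_L(\bar x,\gamma)$, for possibly different systems that have feasible set $F$ and satisfy the Slater condition. Then $e(Z_1,Z_2)\le\varepsilon$. In particular, $\Gamma(\gamma)\le\varepsilon$ for every such system.*

*Proof.* By Lemma 16(i), it suffices to prove (9) for

$$E:=\{\gamma\in\,]0,\rho/2]\mid e(O(\gamma),I(\gamma))>\varepsilon\}.$$

Put $\tau:=\varepsilon^2/(16\sqrt n)$ and $M:=4n/\tau$. Let $E_1$ consist of those $\gamma\in E$ for which $F\cap M\gamma\bar B_n$ contains a ball of radius $2\gamma$, and let $E_2:=E\setminus E_1$. Given a sequence $(\gamma_j)$, write $d_j:=d(\cdot,I(\gamma_j))$. Each $d_j$ is sublinear and 1-Lipschitz, and $d_j\le s_F/\gamma_j$ by Lemma 5.

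*Case 1: the set $E_1$.* Let $\gamma_1,\dots,\gamma_N\in E_1$ be $(2\sqrt nM/\varepsilon)$-lacunary. Choose $u_j\in O(\gamma_j)$ with $\|u_j\|_\infty=1$ and $d_j(u_j)>\varepsilon$. Lemma 16(ii) gives $s_F(u_i)\le\sqrt nM\gamma_i$, so $d_j\le\varepsilon/2$ on $\operatorname{conv}\{u_i\mid i<j\}$.

Thus $(u_j)$ is $(1,\varepsilon/2)$-protruding and lies on the facets of $[-1,1]^n$. By Lemma 8, $N\lesssim\varepsilon^{-n/2}$. By Lemma 6,

$$\nu(E_1)\lesssim\varepsilon^{-n/2}\log(1/\varepsilon).$$

*Case 2: the set $E_2$.* Here the cones almost contain a fixed line, which saves one dimension. Let $\gamma_1,\dots,\gamma_N\in E_2$ be $\kappa M$-lacunary.

The convex body $G:=F\cap M\gamma_1\bar B_n$ contains no ball of radius $2\gamma_1$. By John's theorem, its width in some unit direction $\ell$ is at most $4n\gamma_1$. Since $0\in G$, we have $s_G(\pm\ell)\le4n\gamma_1$. As $\gamma_j\ge M\gamma_1$ for $j\ge2$, Lemma 5 gives

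$$d_j(\pm\ell)\le4n/M=\tau\qquad(j\ge2).\tag{10}$$

Choose unit vectors $u_j\in O(\gamma_j)$ with $d_j(u_j)>\varepsilon$. By (8) and Lemma 16(ii),

$$d_j(u_i)\le2\kappa\gamma_i/\gamma_j\le2/M\le\tau\qquad(i<j).$$

Let $v_j$ be the orthogonal projection of $u_j$ onto $\ell^\perp$. By (10) and sublinearity,

$$d_j(v_j)>\varepsilon-\tau\ge\varepsilon/2\quad(j\ge2),\qquad d_j(v_i)\le2\tau\quad(i<j).$$

In orthonormal coordinates on $\ell^\perp$ we therefore have $\varepsilon/(2\sqrt n)\le\|v_j\|_\infty\le1$ for $j\ge2$. The vectors $w_j:=v_j/\|v_j\|_\infty$ satisfy

$$d_j(w_j)>\varepsilon/2,\qquad d_j(w_i)\le4\sqrt n\,\tau/\varepsilon=\varepsilon/4\quad(2\le i<j).$$

Hence $(w_j)_{j\ge2}$ is $(1,\varepsilon/4)$-protruding and lies on $2(n-1)$ facets of dimension $n-2$. For $n\ge3$, Lemma 8 gives $N\lesssim\varepsilon^{-(n-1)/2}$. For $n=2$ the facets are points and $N\le3$. By Lemma 6,

$$\nu(E_2)\lesssim\varepsilon^{-(n-1)/2}\big(\log\kappa+\log(1/\varepsilon)\big).$$

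Adding the two estimates proves (9). □

**Remark 18.** The optimality conditions of [10] require $-g$ to belong to a closed γ-active cone for some $g\in\partial h(\bar x)$. Projection onto a closed convex cone does not increase norms. So, for γ, $Z_1$, and $Z_2$ as in Theorem 17,

$$|d(-g,Z_1)-d(-g,Z_2)|\le\varepsilon\|g\|\qquad\text{for all }g\in\mathbb R^n.$$

At these radii the residuals of all such conditions agree up to $\varepsilon\|g\|$, simultaneously for every objective function.

### 5.2. Sharpness

Both terms in (9) are needed, already for one constraint.

**Theorem 19.** *Let $n\ge3$, $\kappa\ge2$, and $0<\varepsilon\le1/20$. There is a system of one polyhedral constraint, satisfying the Slater condition and (8) at $\bar x=0\in\operatorname{bd}F$, such that*

$$\nu\{\gamma\in\,]0,\rho/2]\mid\Gamma(\gamma)>\varepsilon\}\gtrsim\varepsilon^{-n/2}\log(1/\varepsilon)+\varepsilon^{-(n-1)/2}\log\kappa.$$

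*Proof.* It is enough to attain each term separately. Propositions 9 and 13, with $m=1$ and ρ large, give the first. If $\kappa<\varepsilon^{-4}$, the second term is at most four times the first. So assume $\kappa\ge\varepsilon^{-4}$.

Put $\delta:=18\varepsilon$. By Proposition 9 and a translation, there is a $(1,\delta)$-protruding sequence $p_1=0,p_2,\dots,p_N$ in $2\bar B_{n-2}$ with $N\ge2$ and $N\gtrsim\varepsilon^{-(n-1)/2}$. In $\mathbb R^{n-2}\times\mathbb R\times\mathbb R$, define

$$c_\pm:=(0,2/\kappa,\pm1),\qquad a_j:=(p_j,1,0),\qquad b_j:=\kappa^j,$$

$$f(x):=\max\{c_+'x,\ c_-'x,\ a_2'x-b_2,\ \dots,\ a_N'x-b_N\}.$$

Then $0\in\operatorname{bd}F$, and $-e_{n-1}$ is a Slater point. Since $\|c_\pm\|\le2$ and $\|a_j\|\le\sqrt5$, condition (8) holds with $\hat x=-\kappa\rho e_{n-1}$ for every $\rho>0$. We take $\rho:=b_N$.

Fix $2\le j\le N$ and

$$\gamma\in J_j:=\Big[\frac{4b_j}{3\kappa\varepsilon},\ \frac{b_j}3\Big].$$

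The pieces with index $i\ge j$ are negative on $\gamma B_n$. Since $p_1=0$, it follows that

$$\operatorname{cone}W_\partial(\gamma)\subseteq Z:=\mathbb R_+\big(\operatorname{conv}\{p_1,\dots,p_{j-1}\}\times\{1\}\big)\times\mathbb R.$$

By (5), $d(a_j,Z)\ge\delta/3=6\varepsilon$.

Put $\lambda:=\gamma/(2b_j)\le1/6$ and $u_\pm:=(1-\lambda)c_\pm+\lambda a_j$. Then $\|u_\pm\|\ge5/6$ and

$$f^*(u_\pm)\le\lambda b_j=\gamma/2<\gamma\|u_\pm\|.$$

By (2), $u_\pm\in W_L(\gamma)$. Therefore $\operatorname{cone}W_L(\gamma)$ contains

$$v:=\frac{u_++u_-}{2\lambda}=a_j+\frac{2(1-\lambda)}{\kappa\lambda}\,e_{n-1}.$$

As $\lambda\ge2/(3\kappa\varepsilon)$, we have $\|v-a_j\|\le3\varepsilon$. So $d(v,Z)\ge3\varepsilon$ and $\|v\|<3$, which gives $\Gamma(\gamma)>\varepsilon$.

The intervals $J_j$ are disjoint, and the ratio of the endpoints of each is $\kappa\varepsilon/4\ge\sqrt\kappa$. Their union thus meets at least $\frac12(N-1)\log\kappa$ dyadic intervals. □

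**Remark 20.** For $n=2$ the term containing κ can be dropped from the bound for the conic gap of a single system. Indeed, for $\gamma\le\rho/2$ the nonzero vectors of $W_L(\gamma)$ lie in the open half-plane $\{v\mid v'\hat x<0\}$, by the proof of Lemma 16(ii). Both cones are then angular intervals in that half-plane, and the supremum defining $\Gamma(\gamma)$ is approached along directions of $W_L(\gamma)$. Hence $\Gamma(\gamma)\le\Delta(\gamma)$. By Theorem 14 and Proposition 13, the exact order in the plane is $\varepsilon^{-1}\log(1/\varepsilon)$.

Our last example shows that for the cones, in contrast with Theorem 14, the Slater condition alone gives no bound.

**Example 21.** In $\mathbb R^2$, let $f_k(x):=\max\{|x_2|-1/k,\ |x_1|-1\}$ for $k\in\mathbb N$. Then $F=[-1,1]\times\{0\}$, and the origin is both a boundary point and a Slater point. Let $0<\gamma\le1$. On the one hand, $W_\partial(\gamma)=\{(0,\pm1)\}$. On the other hand, for $k>4/\gamma$ the four vectors $u=(\pm\gamma/4,\pm(1-\gamma/4))$ satisfy

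$$f_k^*(u)\le\gamma/4+1/k<\gamma\|u\|.$$

So $\operatorname{cone}W_L(\gamma)=\mathbb R^2$, and $\Gamma(\gamma)=1$ for every $\gamma\in\,]0,1]$.

## REFERENCES

1. S. Arya, G. D. da Fonseca, and D. M. Mount (2023). Optimal area-sensitive bounds for polytope approximation. arXiv:2306.15648.
2. A. Brøndsted and R. T. Rockafellar (1965). On the subdifferentiability of convex functions. *Proc. Amer. Math. Soc.* 16:605–611.
3. E. M. Bronshtein and L. D. Ivanov (1975). The approximation of convex sets by polyhedra. *Siberian Math. J.* 16:852–853.
4. S. Caro and A. Hantoute (2026). Explicit data-dependent characterizations of the subdifferential of convex pointwise suprema and optimality conditions. arXiv:2602.12821.
5. J. Cheeger and A. Naber (2013). Lower bounds on Ricci curvature and quantitative behavior of singular sets. *Invent. Math.* 191:321–339.
6. R. M. Dudley (1974). Metric entropy of some classes of sets with differentiable boundaries. *J. Approx. Theory* 10:227–236.
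7. M. A. Goberna, M. A. López, and M. I. Todorov (2003). Extended active constraints in linear optimization with applications. *SIAM J. Optim.* 14:608–619.
8. M. A. Goberna, M. A. López, and M. I. Todorov (2003). A sup-function approach to linear semi-infinite optimization. *J. Math. Sci. (N.Y.)* 116:3359–3368.
9. N. Li and A. Naber (2019). Quantitative estimates on the singular sets of Alexandrov spaces. arXiv:1912.03615.
10. J. E. Martínez-Legaz, M. I. Todorov, and C. A. Zetina (2014). γ-Active constraints in convex semi-infinite programming. *Numer. Funct. Anal. Optim.* 35:1078–1094.
11. P. McMullen (1974). On the inner parallel body of a convex body. *Israel J. Math.* 19:217–219.
12. R. T. Rockafellar (1970). *Convex Analysis.* Princeton University Press, Princeton, NJ.
13. R. Schneider (2014). *Convex Bodies: The Brunn–Minkowski Theory*, 2nd ed. Cambridge University Press, Cambridge.
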